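\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\px}{\partial_x}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NW}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[N-waves for time--delayed dispersive systems]{Optimal decay and N-waves for higher-order dispersive systems with time--delay and localized damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider, on the real line, the equation
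\[
u_t+(-1)^{j+1}\px^{2j+1}u+(-1)^m\px^{2m}u+u^pu_x+\lambda_0(x)u+\lambda(x)u(x,t-\tau)=0,
\]
with $2\le m\le j$ and odd $p<2m-1$, when the feedback gives no net damping at infinity. Either $\lambda_0=-\lambda$ is a nonnegative constant, or the coefficients are regular $O(|x|^{-\nu})$ perturbations of such a pair, with $\nu>p+1$, satisfying $\lambda_0\ge|\lambda|$ near infinity and a coercivity condition. This includes compactly supported dampings and some indefinite ones. For every delay, and for data of any size in $H^{2j+1}$ with an $L^2$ moment of order larger than one, we prove that the $H^{2j+1}$ norm is $O(t^{-1/(2p+2)})$ and that the solution converges in $L^1$ and $L^2$, with a rate, to an N-wave of the inviscid conservation law. The decay rate is attained for every such feedback, however strong it is, and the exponent $p+1$ in the condition on $\nu$ cannot be lowered.
\end{abstract}

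\maketitle

\section{Introduction}

\subsection{Model description}
Long waves in a weakly nonlinear medium are shaped by convection, dispersion and dissipation. The simplest model with all three effects is the Korteweg--de Vries--Burgers equation. Capistrano--Filho, Gallego and Komornik \cite{CGK} studied the following higher-order version, with a damping term and a delayed feedback:
\begin{equation}\label{eq}
\begin{cases}
u_t+(-1)^{j+1}\px^{2j+1}u+(-1)^m\px^{2m}u+u^pu_x\\
\hspace{3cm}+\lambda_0(x)u+\lambda(x)u(x,t-\tau)=0,&\text{in }\R\times(0,\infty),\\
u=u_0,&\text{in }\R\times[-\tau,0].
\end{cases}
\end{equation}
Here $u$ is real-valued, $m\le j$ and $\tau>0$. Following Nicaise and Pignotti \cite{NP}, we associate with \eqref{eq} the energy
\begin{equation}\label{energy}
\mathcal E(t)=\int_\R e(x,t)\,dx,\qquad e(x,t)=\frac12u^2(x,t)+\frac{|\lambda(x)|}2\int_{t-\tau}^tu^2(x,t')\,dt'.
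\end{equation}

The known stabilization results for \eqref{eq} require $\lambda_0$ to dominate $|\lambda|$ by a fixed amount at infinity. This excludes two basic situations. In the first, the feedback acts on a bounded region only. In the second, the delayed term balances the undelayed one, as in the feedback $k(u(t)-u(t-\tau))$. We ask how fast the energy decays in these situations, and what the solution looks like for large times.

A scaling argument suggests an answer. Convection spreads a wave of fixed mass over a length $t^{1/(p+1)}$, and dissipation spreads it over a length $t^{1/(2m)}$. When $p<2m-1$, the large-time behavior should therefore be governed by the nonlinear term.

\subsection{Review of the results in the literature}
For $j=m=p=1$, exponential decay under an indefinite damping was proved by Cavalcanti, Domingos Cavalcanti, Komornik and Rodrigues \cite{CCKR}. Komornik and Pignotti \cite{KP} added the delay, and the higher-order equation was treated in \cite{CGK}. In these works the net damping is bounded below by a positive constant, up to a function in some $L^q(\R)$.

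Without feedback, Amick, Bona and Schonbek \cite{ABS} found the optimal decay $\|u(t)\|_2=O(t^{-1/4})$ for the KdV--Burgers equation, where convection and diffusion are in balance. Dix \cite{Dix} treated more general dissipative and dispersive operators when the nonlinearity is asymptotically weak.

When convection dominates, the expected profiles are the N-waves of the inviscid theory; see Lax \cite{Lax} and Liu and Pierre \cite{LP}. Convergence to an N-wave was proved by Escobedo, V\'azquez and Zuazua \cite{EVZ} for second-order diffusion, and by Ignat and Stan \cite{IS} for fractional diffusion of order less than two. Those proofs rely on the maximum principle, the $L^1$ contraction and an Oleinik inequality. None of these is available when $m\ge2$, and it is not clear a priori that $\|u(t)\|_1$ stays bounded. A similar difficulty appears in Tadmor's work on vanishing hyperviscosity \cite{Tadmor}, where a uniform bound on the solutions is assumed.

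Panov \cite{Panov} and De Lellis, Otto and Westdickenberg \cite{DOW} showed that a single entropy inequality selects the entropy solution of a convex conservation law. Giacomelli and Otto \cite{GO} applied this to the Kuramoto--Sivashinsky equation, and Lamy and Otto \cite{LO} gave a quantitative version for Burgers' equation.

\subsection{Main results}
We write $\|\cdot\|_q$ for the norm of $L^q(\R)$, and $\jx=(1+x^2)^{1/2}$. We always assume that
\begin{equation}\label{range}
2\le m\le j,\qquad p\text{ is an odd integer},\qquad 1\le p<2m-1.
\end{equation}
In particular, the nonlinearity $uu_x$ is allowed for all $2\le m\le j$. The coefficients satisfy one of the following hypotheses, for some constant $k\ge0$.

\smallskip
\noindent\textbf{(A)} \emph{Balanced feedback:} $\lambda_0\equiv k$ and $\lambda\equiv-k$.

\smallskip
\noindent\textbf{(B)} \emph{Localized damping:} there are $\nu>p+1$, $x_0\ge1$ and $c,C>0$ such that
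\begin{gather}
|\px^n(\lambda_0-k)|+|\px^n(\lambda+k)|\le C\jx^{-\nu}\quad\text{for }0\le n\le2j+1,\label{B1}\\
\lambda_0(x)\ge|\lambda(x)|\quad\text{for }|x|\ge x_0,\label{B2}\\
\int_\R\big((\px^mf)^2+(\lambda_0-|\lambda|)f^2\big)dx\ge c\int_\R\jx^{-\nu}f^2dx\quad\text{for }f\in H^m(\R).\label{B3}
\end{gather}

Hypothesis (A) with $k=0$ is the equation without feedback. Hypothesis (B) holds, with $k=0$ and $\nu=2m$, whenever $\lambda_0,\lambda\in C_c^\infty(\R)$, $\lambda_0\ge|\lambda|$ and $\lambda_0\not\equiv|\lambda|$; this follows from Hardy's inequality \eqref{hardy} below. It persists under small smooth compactly supported perturbations, so $\lambda_0$ may change sign. It also holds for $\lambda_0=\jx^{-\nu}$ and $\lambda=\theta\lambda_0$, with $\nu>p+1$ and $|\theta|<1$.

The data are of arbitrary size and satisfy
\begin{equation}\label{data}
u_0\in C([-\tau,0];H^{2j+1}(\R)),\qquad\sup_{-\tau\le t\le0}\int_\R|x|^\sigma u_0^2(x,t)\,dx<\infty\quad\text{for some }\sigma>1.
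\end{equation}
Our first result gives the decay rate.

\begin{Theorem}\label{T1}
Assume \eqref{range}, \eqref{data}, and either {\rm(A)} or {\rm(B)}. For every $\tau>0$, problem \eqref{eq} has a unique solution $u\in C([-\tau,\infty);H^{2j+1}(\R))$. There is a constant $C$, depending on the equation and on $u_0$, such that
\[
\|u(t)\|_1\le C\quad\text{and}\quad\|u(t)\|_{H^{2j+1}(\R)}\le C(1+t)^{-\frac1{2(p+1)}}\qquad\text{for all }t\ge0.
\]
\end{Theorem}

To describe the profile, set $\kappa=1+k\tau$ and
\[
\Phi(x,t)=\frac p{p+1}|x|^{\frac{p+1}p}t^{-\frac1p}.
\]
For $P,Q\ge0$, the N-wave with negative mass $-P$ and positive mass $Q$ is
\[
\NW_{P,Q}(x,t)=\begin{cases}(x/t)^{1/p},&\text{if }x<0,\ \Phi(x,t)<P,\ \text{ or }\ x>0,\ \Phi(x,t)<Q,\\0,&\text{otherwise,}\end{cases}
\]
where the real root is taken. It is an entropy solution of $v_t+v^pv_x=0$.

\begin{Theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, there are $P,Q\ge0$ and $C,\gamma>0$ such that
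\[
\|u(t)-\NW_{P,Q}(t/\kappa)\|_1+t^{\frac1{2(p+1)}}\|u(t)-\NW_{P,Q}(t/\kappa)\|_2\le Ct^{-\gamma}\qquad\text{for }t\ge1.
\]
The exponent $\gamma$ depends only on the equation and on $\sigma$. In case {\rm(A)},
\[
Q-P=M:=\frac1\kappa\int_\R\Big(u_0(x,0)+k\int_{-\tau}^0u_0(x,t)\,dt\Big)dx.
\]
\end{Theorem}

If $(P,Q)\ne(0,0)$, then $t^{1/(2p+2)}\|u(t)\|_2$ has a positive limit. The last result shows that this happens for every admissible feedback, and never for dampings with a longer range.

\begin{Theorem}\label{T3}
Assume \eqref{range}.
\begin{enumerate}
\item[(i)] Assume {\rm(A)} or {\rm(B)}, and let $\delta>0$. The pairs $(P,Q)$ produced by time-independent data $u_0\in C_c^\infty(\R)$ with $\|u_0\|_{H^{2j+1}}\le\delta$ are dense in $[0,\infty)^2$. In particular, the rate in Theorem \ref{T1} is optimal. In case {\rm(A)} it is attained by some data with $M=0$.
\item[(ii)] Let $\lambda_0,\lambda\in L^\infty(\R)$ satisfy $\lambda_0-|\lambda|\ge c\jx^{-\nu}$, with $c>0$ and $0\le\nu<p+1$. Then no solution in $C([-\tau,\infty);H^{2j+1}(\R))$ satisfies $\|u(t)-\NW_{P,Q}(t/\kappa)\|_2=o(t^{-1/(2p+2)})$ with $(P,Q)\ne(0,0)$ and $\kappa>0$.
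\end{enumerate}
\end{Theorem}

\subsection{Comments and article's structure}
\begin{itemize}
\item[1.] The decay exponent does not depend on $j$, $m$, $\tau$ or the strength of the feedback. A balanced delay slows the wave down by the factor $1+k\tau$. We are not aware of a published version of Theorems \ref{T1} and \ref{T2} even for $\lambda_0=\lambda=0$.
\item[2.] Linearization can predict the wrong behavior. Section \ref{S6} gives dampings for which the linearized solutions with $C_c^\infty$ data decay faster than any power of $t$, although Theorem \ref{T3}(i) applies.
\item[3.] Testing the energy identity against functions of the primitive of $u$, and deducing a viscosity inequality, is the idea of \cite{DOW}; see also \cite{GO,LO}. We carry it out with errors small enough to be summed over dyadic time intervals, and without a scale-invariant $L^\infty$ bound. Two further ingredients are a moment estimate that reproduces itself from one interval to the next, and a lemma showing that a localized damping is asymptotically opaque.
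\end{itemize}

Section \ref{S2} contains the well-posedness theory and the energy estimates. In Section \ref{S3} we compare the primitive of $u$ with the Hopf--Lax formula. Theorem \ref{T1} is proved in Section \ref{S4}, and Theorems \ref{T2} and \ref{T3} in Section \ref{S5}. Section \ref{S6} contains some final comments.

\section{Well-posedness theory and energy estimates}\label{S2}

Decreasing $\sigma$, we assume that $1<\sigma\le1+1/p$. Until the proof of Theorem \ref{T1}, the constants $C,c>0$ depend only on the equation, on $\sigma$ and on an upper bound for $\sup_t\|u_0(t)\|_{H^{2j+1}}$, unless stated otherwise. The exponents $\gamma>0$ (small) and $N$ (large) depend only on the equation and on $\sigma$. All of these may change from line to line.

\subsection{Basic identities}
Put $d=2j+1$, $u_\tau(t)=u(t-\tau)$ and $F(u)=u^{p+1}/(p+1)$. Since $p$ is odd, $F$ is convex. Let
\[
L=\px^m\Lambda,\qquad\Lambda=(-1)^m\px^m+(-1)^{j+1}\px^{d-m},\qquad
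\M f(t)=\frac1\kappa\Big(f(t)+k\int_{t-\tau}^tf(t')\,dt'\Big).
\]
The operator $\M$ is an average, and $f\le\kappa\M f$ when $f\ge0$. Set $\varrho=\jx^{-\nu}$ in case (B). In case (A) set $\varrho=0$ and $x_0=1$. Equation \eqref{eq} reads
\begin{equation}\label{mass}
\kappa\,\partial_t\M u+\px F(u)+Lu=G,\qquad G:=-(\lambda_0-k)u-(\lambda+k)u_\tau,
\end{equation}
with $|G|\le C\varrho(|u|+|u_\tau|)$. Multiplying \eqref{eq} by $u$ gives
\begin{equation}\label{local}
\partial_te+\frac{\px u^{p+2}}{p+2}+uLu+(\lambda_0-|\lambda|)u^2+\frac{|\lambda|}2\big(u+\operatorname{sgn}(\lambda)u_\tau\big)^2=0.
\end{equation}
For a smooth weight $\omega$, integration by parts gives, with numerical constants $a_i,a_i'$,
\begin{equation}\label{weight}
\int\omega\,uLu=\int\omega(\px^mu)^2+\sum_{i<m}a_i\int\omega^{(2m-2i)}(\px^iu)^2+\sum_{i\le j}a_i'\int\omega^{(d-2i)}(\px^iu)^2.
\end{equation}
For any bounded open interval $J$, repeated use of Hardy's inequality on the two half-lines yields
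\begin{equation}\label{hardy}
[f]^2:=\sum_{i\le m}\int\jx^{-2(m-i)}(\px^if)^2\le C_J\Big(\|\px^mf\|_2^2+\int_Jf^2\Big).
\end{equation}
In case (B) we have $|\lambda_0-|\lambda||\le C\varrho$, so the left-hand side of \eqref{B3} also controls $\|\px^mf\|_2^2$. Hence
\begin{equation}\label{coer}
\int\big((\px^mf)^2+(\lambda_0-|\lambda|)f^2\big)\ge c\Big([f]^2+\int\varrho f^2\Big)\qquad\text{in case (B)}.
\end{equation}
We use freely the Gagliardo--Nirenberg inequalities \cite{Nir} and their consequence
\[
\|\px^nF(u)\|_2\le C\|u\|_\infty^p\|\px^nu\|_2.
\]

\subsection{Global solutions}
Define
\[
E(t)=\|u(t)\|_{H^d}^2+\int_{t-\tau}^t\|u\|_{H^d}^2\,dt',\qquad D(t)=\|\px^mu\|_{H^d}^2+\int\varrho u^2+k\|u-u_\tau\|_2^2.
\]

\begin{Proposition}\label{wp}
Problem \eqref{eq} has a unique solution in $C([-\tau,\infty);H^d)$. It satisfies $\|u(t)\|_\infty\to0$ as $t\to\infty$, and
\begin{equation}\label{ED}
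\sup_{t\ge t_0}E(t)+\int_{t_0}^\infty D\,dt\le CE(t_0)\qquad\text{for all }t_0\ge0.
\end{equation}
\end{Proposition}

\begin{proof}
By the Fourier transform, the equation $f_t+Lf=g$ with $f(0)\in H^d$ and $g\in L^2(0,T;H^{d-m})$ has a unique solution in $C([0,T];H^d)$. It belongs to $L^2(0,T;H^{d+m})$ and obeys the usual energy identities. The map $u\mapsto\px F(u)+\lambda_0u$ is locally Lipschitz from $H^d$ to $H^{d-1}$. The contraction principle and the method of steps therefore give a unique solution, which continues as long as its $H^d$ norm is bounded.

The last term of \eqref{local} is nonnegative and equals $\frac k2(u-u_\tau)^2+O(\varrho(u^2+u_\tau^2))$. Integrating \eqref{local}, and using \eqref{coer} in case (B), we find that $\mathcal E$ is nonincreasing and that
\begin{equation}\label{ED0}
\sup_{t\ge t_0}\|u\|_2^2+\int_{t_0}^\infty\Big(\|\px^mu\|_2^2+\int\varrho u^2+k\|u-u_\tau\|_2^2\Big)dt\le CE(t_0),
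\end{equation}
at first on the interval of existence. With $y=\|\px^{d+m}u\|_2$, the estimate at order $d$ is
\[
\frac\kappa2\frac{d}{dt}\M\|\px^du\|_2^2+y^2\le C\|u\|_\infty^p\|\px^du\|_2\|\px^{d+1}u\|_2+\|\px^du\|_2\|\px^dG\|_2.
\]
Since $\|u\|_2\le C$, the first term on the right is at most $Cy^{(2d+1+p/2)/(d+m)}$, and this exponent is less than $2$. If $y$ is bounded, then so is $\|u\|_\infty$, and we interpolate between the orders $m$ and $d+m$. In both cases the term is at most $\frac14y^2+C\|\px^mu\|_2^2$.

By \eqref{B1} and interpolation on unit intervals, the second term is at most $C(Y(t)+Y(t-\tau))$, where $Y=\int\varrho u^2+\|\px^mu\|_2^2+\|\px^du\|_2^2$. Also $\|\px^du\|_2^2\le\theta y^2+C_\theta\|\px^mu\|_2^2$ for every $\theta>0$. Integrating in time and using \eqref{ED0}, we obtain \eqref{ED} and global existence.

Finally, $\|u\|_\infty^{4m}\le C\|\px^mu\|_2^2$ is integrable in time. The map $t\mapsto u(t)\in L^\infty$ is uniformly continuous, because $u_t$ is bounded in $L^2$ and $u$ in $H^1$. Thus $\|u(t)\|_\infty\to0$.
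\end{proof}

\subsection{A moment estimate}
Fix a smooth even function $\varpi$ with $\varpi(y)=0$ for $|y|\le1$ and $\varpi(y)=|y|^\sigma$ for $|y|\ge2$, such that $\varpi(y)/|y|^\sigma$ is nondecreasing in $|y|$. Its derivatives of order at least two are bounded, so $|\varpi'|^2\le C\varpi$. Since $\sigma\le1+1/p$, also $|\varpi'|^{p+1}\le C\varpi$. Set
\[
W_R(t)=\int\varpi(x/R)\,e(x,t)\,dx,\qquad\text{so that}\quad W_{R'}\le(R/R')^\sigma W_R\quad\text{for }R'\ge R.
\]

\begin{Lemma}\label{moment}
For $R\ge x_0$, the function $W_R$ is locally bounded. If $0\le t-t_0\le\kappa R^{2m}$, then
\[
W_R(t)\le W_R(t_0)+CE(t_0)+\frac CR\int_{t_0}^t\!\int|\varpi'(x/R)|\,|u|^{p+2}.
\]
\end{Lemma}

\begin{proof}
Multiply \eqref{local} by $\omega=\varpi(x/R)$, on whose support $\lambda_0\ge|\lambda|$, and use \eqref{weight}. The terms with $i<m$ are bounded by $CR^{-2(m-i)}\|\px^iu\|_2^2\le C(D+R^{-2m}\|u\|_2^2)$. Those with $m\le i<j$ are bounded by $CD$. For $i=j$, integrating by parts $j-m$ times gives
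\[
\Big|a_j'\int\omega'(\px^ju)^2\Big|\le C\int|\omega'||\px^mu||\px^{2j-m}u|+CD\le\int\omega(\px^mu)^2+CD.
\]
Therefore $W_R'\le C\int|\omega'||u|^{p+2}+C(D+R^{-2m}\|u\|_2^2)$, and \eqref{ED} gives the estimate. To justify the computation, first use the bounded weights $\varpi_n=\varpi/(1+\varpi/n)$, which obey the same derivative bounds uniformly in $n$. Since $u$ is bounded and $|\varpi_n'|\le C(1+\varpi_n)$, Gronwall's lemma gives a bound independent of $n$ on finite time intervals. Then let $n\to\infty$.
\end{proof}

In particular, $u(t)\in L^1(\R)$ for every $t$.

\subsection{Opacity of the damping region}
In case (B), let
\[
b(t)=\sum_{i\le2j}\big(|\px^iu(x_0,t)|^2+|\px^iu(-x_0,t)|^2\big).
\]
By \eqref{ED}, $\int_{t_0-\tau}^\infty b\,dt\le CE(t_0)$. For waves of small amplitude this can be improved: only a small fraction of the energy crosses the points $\pm x_0$.

\begin{Lemma}\label{wall}
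Assume {\rm(B)}. If $|u|\le V$ for $t\ge t_0-\tau$ and $V$ is small, then
\[
\int_{t_0+V^{-1/2}}^\infty b\,dt\le CV^\gamma E(t_0).
\]
\end{Lemma}

\begin{proof}
Let $r=V^{-1/(16m)}$. Take a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For $\theta\in(0,1)$, to be fixed, set
\[
\omega(x)=r^{-\theta\chi(\log|x|/\log r)},\qquad f=\omega^{1/2}u.
\]
Then $\omega=1$ for $|x|\le r$, $\omega=r^{-\theta}$ for $|x|\ge r^2$, and $|\px^n\log\omega|\le C\theta\jx^{-n}$ for $1\le n\le d$. Hence
\[
|\omega^{1/2}\px^iu-\px^if|\le C\theta\sum_{l<i}\jx^{l-i}|\px^lf|.
\]
In \eqref{weight}, the first term is thus at least $\|\px^mf\|_2^2-C\theta[f]^2$. The terms with $i<m$ are bounded by $C\theta[f]^2$, and those with $i\ge m$ by $Cr^{-1}D$. Since $V^pr^{2(2m-1)}\le1$, we also have $|\omega'||u|^{p+2}\le C\theta\jx^{-2m}f^2$. Fixing $\theta$ small, in terms of the equation only, we deduce from \eqref{local} and \eqref{coer} that
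\[
\frac d{dt}\int\omega e+c[f]^2\le Cr^{-1}D.
\]
For $t_1\ge t_0$ it follows that
\[
\int_{t_1}^\infty[f]^2dt\le Cr^{-\theta}E(t_0)+C\int_{|x|\le r^2}e(x,t_1)\,dx.
\]
By \eqref{hardy} and \eqref{ED}, the last term has integral at most $Cr^{4m}E(t_0)=CV^{-1/4}E(t_0)$ over $t_1\ge t_0$. We average over $t_1\in[t_0,t_0+V^{-1/2}]$. With $J=(-x_0-1,x_0+1)$, where $f=u$, this gives
\[
\int_{t_0+V^{-1/2}}^\infty\|u\|_{L^2(J)}^2dt\le CV^\gamma E(t_0).
\]
Finally, $b\le C\|u\|_{L^2(J)}^{1/d}\|u\|_{H^d(J)}^{2-1/d}$ and $\|u\|_{H^d(J)}^2\le CD$. H\"older's inequality completes the proof.
\end{proof}

\section{Nonlinear estimates and the Hopf--Lax formula}\label{S3}

\subsection{Primitives and scaling}
A \emph{channel} $\Omega$ is the line $\R$ in case (A), and one of the half-lines $(-\infty,-x_0)$, $(x_0,\infty)$ in case (B). Correspondingly, put $x_\Omega=0$, $-x_0$ or $x_0$. Define
\[
h(x,t)=\int_{-\infty}^x\M u\,dx'\ \text{ on }\R\text{ or }(-\infty,-x_0),\qquad h(x,t)=-\int_x^\infty\M u\,dx'\ \text{ on }(x_0,\infty).
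\]
By \eqref{mass},
\begin{equation}\label{heq}
h_x=\M u,\qquad\kappa h_t=-F(u)-\px^{m-1}\Lambda u+\Gamma,
\end{equation}
where $\Gamma$ is obtained from $G$ as $h$ is from $\M u$. In case (A), $\Gamma=0$ and $\int\M u\,dx=M$ for all $t$. For a bounded function $f$ on a line or a closed half-line, the Hopf--Lax formula is
\[
S_tf(x)=\inf_{x'}\{f(x')+\Phi(x-x',t)\},\qquad S_0f=f,
\]
the infimum being taken over the domain of $f$. The maps $S_t$ form a semigroup of $L^\infty$ contractions. They preserve constants, and $\inf S_tf=\inf f$.

In this section $A\ge1$ is a parameter.

\begin{Definition}
A frame is a quadruple $(t_0,K,U,V)$ with $t_0\ge0$, $K\ge1$ and $0<U\le V$, such that
\[
|u|\le V\quad\text{for }t\ge t_0-\tau,\qquad E(t_0)\le AUK.
\]
\end{Definition}

Given a frame and a channel, set $R=K/U$, $T=\kappa R/U^p$ and
\[
x=x_\Omega+Ry,\qquad t=t_0+Ts,\qquad w(y,s)=\frac{u(x,t)}U,\qquad H(y,s)=\frac{h(x,t)}K.
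\]
The channel becomes $\Omega'=\R$, $(-\infty,0)$ or $(0,\infty)$. The distance to $\partial\Omega'$ is infinite if $\Omega'=\R$. We take $V$ small, depending on $A$, and write $\eps=V^{\gamma_0}$, where $\gamma_0\in(0,1]$ is a sufficiently small exponent depending only on the equation. Note that
\begin{equation}\label{scales}
R^{-1}\le V,\qquad T\ge V^{-2},\qquad TR^{-n}\le\kappa V^{n-p-1}\quad\text{for every real }n>p+1.
\end{equation}
For the rest of the section we fix $s_*\in(0,1]$ and assume that
\begin{equation}\label{boot}
|H|\le2\quad\text{on }\Omega'\times[0,s_*],\text{ in every channel.}
\end{equation}

\subsection{An entropy inequality}
For $v\in\R$, let $\eta_v(w)=\frac12(w-v)^2$ and $q_v(w)=\int_v^w(\xi-v)\xi^pd\xi$. For a smooth function $\Psi(y,s,H)$, evaluated on the graph of $H$, put
\[
\I(\eta,q)=\int_0^{s_*}\!\!\int_{\Omega'}\Big\{\Psi_s\,\eta(w)+\Psi_y\,q(w)+\Psi_H\big(wq(w)-F(w)\eta(w)\big)\Big\}dy\,ds.
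\]

\begin{Lemma}\label{master}
\begin{enumerate}
\item[(i)] We have $\int_0^{s_*}\!\int_\R w^{p+3}dy\,ds\le CA$, with $C$ independent of $A$.
\item[(ii)] Let $\Psi\ge0$ vanish unless $s\in(\eps,s_*)$ and $y$ lies in some interval of length $2$. Suppose that $|v|$, and the derivatives of $\Psi$ of order at most $m$ on the graph of $H$, are bounded by $\Theta\ge1$. If $\Psi$ vanishes within distance $1/\Theta$ of $\partial\Omega'$, then
\[
\I(\eta_v,q_v)\ge-C_A\Theta^N\eps\qquad\text{and}\qquad|\I(1,0)|\le C_A\Theta^N\eps.
\]
When $v=0$, the first inequality holds without the condition near $\partial\Omega'$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We treat both parts together. For (i) we take $v=0$, $\Psi=2-H$ and $\Theta=4$. We work in the variables $(x,t)$, up to the time $t_*=t_0+Ts_*$. Let
\[
X=A+\int_0^{s_*}\!\!\int_\R w^{p+3}dy\,ds,\qquad Y=UKX.
\]
By \eqref{ED} and the definition of $T$,
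\begin{equation}\label{Y}
\sup_{t\ge t_0}E+\int_{t_0}^\infty D\le CY,\qquad\int_{t_0-\tau}^{t_*}\!\int u^{p+3}+U^{p+3}RT\le CKY.
\end{equation}
Let $g(x,t)$ be the value of $\Psi$ on the graph. In (ii), let $\mathbf 1$ be the indicator of an interval of length $2R$ that contains the $x$-support of $g$. In (i), let $\mathbf 1=0$.

\step{Step 1: The main term.}
Write $\eta=U^2\eta_v(u/U)$, $q=U^{p+2}q_v(u/U)$ and $e'=\frac12(|\lambda|-k)\int_{t-\tau}^tu^2dt'$. Subtracting $Uv$ times \eqref{mass} from \eqref{local}, we get
\[
\partial_t(\kappa\M\eta+e')+\px q+(u-Uv)Lu+UvG\le0\quad\text{in }\Omega.
\]
Multiply by $g\ge0$. Up to boundary terms, which are estimated in Step 5,
\begin{equation}\label{tested}
\iint\big(\kappa g_t\M\eta+g_xq\big)\ge\iint\big(g(u-Uv)Lu+gUvG-g_te'\big).
\end{equation}
By \eqref{heq},
\[
\kappa g_t=K^{-1}\big(U^{p+1}\Psi_s-\Psi_H(F(u)+\px^{m-1}\Lambda u-\Gamma)\big),\qquad g_x=K^{-1}\big(U\Psi_y+\Psi_H\M u\big).
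\]
If we drop $\px^{m-1}\Lambda u$ and $\Gamma$, and replace $\M$ by the identity, the left-hand side of \eqref{tested} becomes $\kappa UK\,\I(\eta_v,q_v)$. We now estimate all the other terms.

\step{Step 2: The higher-order terms.}
Set
\[
z=U\mathbf 1+\sum_{i<m}|\px^iu|^{\frac1{i+1}},\qquad Z=\big(\M z^{2m+2}\big)^{\frac1{2m+2}}.
\]
For $i<m$, the Gagliardo--Nirenberg inequality gives
\[
\int|\px^iu|^{\frac{2m+2}{i+1}}\le C\Big(\int u^{2m+2}\Big)^{1-\theta_i}\Big(\int(\px^mu)^2\Big)^{\theta_i},\qquad\theta_i=\frac{i(m+1)}{m(i+1)}\le1-\frac1{m^2}.
\]
By \eqref{range} we have $2m+2\ge p+5$, so $u^{2m+2}\le V^2u^{p+3}$, and likewise for $U$. Hence \eqref{Y} yields
\begin{equation}\label{Z}
\iint Z^{2m+2}\le CV^{2/m^2}KY,\qquad K^{-1}\iint Z^{m+1}|\Lambda u|\le CV^{1/m^2}Y.
\end{equation}
By Jensen's inequality, the chain rule and $R^{-1}=U/K$, on the support of $g$ we have
\[
|\px^ng|\le C\Theta K^{-1}Z^n\quad(1\le n\le m),\qquad|\px^{m-1}(\Psi_H\M\eta)|\le C\Theta^3Z^{m+1}.
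\]
After $m-1$ integrations by parts, \eqref{Z} bounds $K^{-1}\iint\Psi_H\M\eta\,\px^{m-1}\Lambda u$ by $C\Theta^3\eps Y$. After $m$ integrations by parts, it gives
\[
\iint g(u-Uv)Lu=\iint g(\px^mu)^2\pm\iint g\,\px^mu\,\px^{d-m}u+O(\Theta^2\eps Y).
\]
The first term is nonnegative. Since $d-2m$ is odd, $\px^mu\,\px^{d-m}u$ is the derivative of a quadratic form in $\px^mu,\dots,\px^{d-m-1}u$. As $|g_x|\le2\Theta V$, the second term is $O(\Theta VY)$.

\step{Step 3: The delay.}
Let $\Delta^2=\int_{t-\tau}^t(u(t)-u(t'))^2dt'$. Then
\[
|\M u-u|\le C\Delta,\qquad|\M\eta-\eta|\le C(|u-Uv|\Delta+\Delta^2).
\]
We have $u_t=-\px F(u)-Lu-k(u-u_\tau)+G$ and
\[
\|\px F(u)\|_2^2\le\|F(u)\|_2^2+\|\px^mF(u)\|_2^2\le C\Big(\int u^{p+3}+D\Big).
\]
For $t\ge t_0+\tau$ we use $\Delta^2\le\tau^2\int_{t-\tau}^tu_t^2$, and on $[t_0,t_0+\tau]$ we use the bound on $E$. This gives
\begin{equation}\label{Delta}
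\iint\Delta^2\le CKY.
\end{equation}
With $z_0=U\mathbf 1+|u|\le2V$, the cost of replacing $\M$ by the identity is at most
\[
C\Theta^{p+3}K^{-1}\iint\big(z_0^{p+2}\Delta+z_0^{p+1}\Delta^2\big)\le C\Theta^{p+3}VY.
\]

\step{Step 4: The variable coefficients.}
These terms occur only in case (B). Interpolation between $L^\infty$ and $H^d$ gives $\|\px^iu\|_\infty\le CV^\gamma$ for $i\le2j$, and $|\Gamma|\le CV$. Thus $|g_t|\le C\Theta\eps$. Since $\iint|e'|\le CY$, we obtain $\iint|g_te'|\le C\Theta\eps Y$.

Suppose first that $v=0$, and take $\Omega=(x_0,\infty)$; the other channel is treated in the same way. Only the term containing $\Gamma$ remains. Let
\[
\varphi=|u|+|u_\tau|+\Big(\frac1x\int_{x_0}^x\M u^2dx'\Big)^{1/2}\le3V.
\]
By Fubini's theorem, $\iint\M\eta\,|\Gamma|\le C\iint x\varrho\varphi^3$ and $\iint\varrho\varphi^2\le CY$. Hardy's inequality in $L^{(p+3)/2}$ gives $\iint\varphi^{p+3}\le CKY$. Let $\theta=V^{(\nu-p-1)/\nu}$. If $x\varphi\le\theta$, then $x\varrho\varphi^3\le\theta\varrho\varphi^2$. Otherwise
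\[
x\varrho\varphi^3\le\theta^{1-\nu}\varphi^{\nu+2}\le C\theta\varphi^{p+3}.
\]
Therefore $K^{-1}\iint|\Psi_H|\M\eta\,|\Gamma|\le C\Theta\eps Y$.

Suppose next that $g$ is supported in $|x|\ge R/\Theta$, as in (ii). There $\varrho\le\Theta^\nu R^{-\nu}$, and
\begin{equation}\label{Gamma}
|\Gamma(x,t)|\le C|x|^{\frac12-\nu}(\|u\|_2+\|u_\tau\|_2).
\end{equation}
Since $\int\mathbf 1\,\M\eta\,dx\le C\Theta^2Y$, the terms containing $\Gamma$ and $G$ are bounded by $C\Theta^{3+\nu}TR^{-\nu}X^{1/2}Y$. By \eqref{scales}, $TR^{-\nu}\le C\eps$.

\step{Step 5: Boundary terms and conclusion.}
Terms on $\partial\Omega$ arise only when $v=0$. Each one produced in Steps 1 and 2 is at least quadratic in the traces of $u,\dots,\px^{2j}u$, possibly averaged by $\M$. These traces are bounded, so the total is at most $C\Theta\int\M b\,dt$, the integral being taken over the time support of $g$.

In (i), these terms and those at $t=t_0,t_*$ are at most $CE(t_0)\le CAUK$. Moreover,
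\[
\I(\eta_0,q_0)=-\frac p{2(p+1)(p+2)}\int_0^{s_*}\!\!\int_{\Omega'}w^{p+3}.
\]
In case (B) we also have $\iint_{|x|\le x_0}u^{p+3}\le C\int D$. Summing over the channels, we get $X\le CA+C\eps X$. Since $X$ is finite, (i) follows.

In (ii), we now know that $X\le CA$. There are no terms at $t=t_0,t_*$. Since $\eps T-\tau\ge V^{-1/2}$, Lemma \ref{wall} bounds the terms on $\partial\Omega$ by $C\Theta\eps Y$. This proves the first inequality. The second follows from $\iint g_t=0$ and the same estimates, with $\eta=U^2$ and $q=0$.
\end{proof}

\subsection{Comparison with the Hopf--Lax formula}
In this subsection the constants may depend on $A$. Let a bar denote convolution in $y$ with a standard nonnegative mollifier supported in $[-\mu,\mu]$, where $0<\mu\le1$. By \eqref{heq}, \eqref{scales}, \eqref{Delta} and \eqref{Gamma}, at all points with $\dist(y,\partial\Omega')\ge2\mu$,
\begin{equation}\label{moll}
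|\bar H_s+\overline{F(w)}|+|\bar H_y-\bar w|\le\ell(s),\qquad\text{where }\|\ell\|_{L^2(0,s_*)}\le C\eps\mu^{-N}.
\end{equation}
Since $H_y$ is bounded in $L^2(\Omega')$, we have $|H(y,s)-H(y',s)|\le C|y-y'|^{1/2}$. Together with \eqref{moll} and Lemma \ref{master}(i), this gives
\[
|H(y,s)-H(y,s')|\le C\mu^{1/2}+C\mu^{-N}|s-s'|^{2/(p+3)}\qquad\text{for all }y\in\overline{\Omega'}.
\]
Optimizing in $\mu$, we find an exponent $\beta>0$, depending only on the equation, such that
\begin{equation}\label{holder}
|H(\mathbf z)-H(\mathbf z')|\le C|\mathbf z-\mathbf z'|^\beta\qquad\text{for }\mathbf z,\mathbf z'\in\overline{\Omega'}\times[0,s_*].
\end{equation}

The next lemma says that $H$ is almost a viscosity supersolution of $H_s+F(H_y)=0$, up to the boundary. Its proof is a quantitative form of the argument in \cite{DOW}.

\begin{Lemma}\label{touch}
For every $n_1$ there is $n_2$ with the following property. Let $\mu$ be small, $\eps\le\mu^{n_2}$, $\delta=\mu^{3p+2}$ and $\mu^{n_1}\le r\le1$. Let $\mathbf z_1=(y_1,s_1)\in\overline{\Omega'}\times[2r,s_*-r]$ and $|v|,|a|\le\mu^{-3}$. Assume that $v=0$ or $\dist(y_1,\partial\Omega')\ge2r$, and that
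\[
H(y,s)\ge H(\mathbf z_1)+v(y-y_1)+a(s-s_1)-\delta r
\]
whenever $y\in\Omega'$ and $|(y,s)-\mathbf z_1|\le r$. Then $a+F(v)>-\mu$.
\end{Lemma}

\begin{proof}
Here $N$ may depend on $n_1$. Suppose that $a+F(v)\le-\mu$. For $\mathbf z=(y,s)$ in the disc of radius $r$ about $\mathbf z_1$, set
\[
\phi(\mathbf z)=H(\mathbf z_1)+v(y-y_1)+a(s-s_1)+\delta r\big(1-3|\mathbf z-\mathbf z_1|^2/r^2\big).
\]
Then $|\nabla\phi-(v,a)|\le6\delta$. Moreover, $\phi-H$ equals $\delta r$ at $\mathbf z_1$ and is negative for $|\mathbf z-\mathbf z_1|\ge0.9r$.

Take a smooth $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$, $0\le\vartheta'\le1$, and $\vartheta'=1$ on $[\frac12,\infty)$. Let $\Psi=\delta r\,\vartheta((\phi-H)/(\delta r))$, cut off smoothly in the annulus $0.9r<|\mathbf z-\mathbf z_1|<r$. The cutoff has no effect near the graph of $H$ over the disc. Lemma \ref{master}(ii) applies with $\Theta=\mu^{-N}$. On the graph, $(\Psi_y,\Psi_s,\Psi_H)=\omega\,(\phi_y,\phi_s,-1)$, where $\omega=\vartheta'((\phi-H)/(\delta r))$ in the disc and $\omega=0$ outside. Hence
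\[
\I(\eta_v,q_v)=\iint\omega\big\{\eta_v(\phi_s+F(v))+q_v(\phi_y-v)-\Pi\big\},
\]
where, with $\xi_0=(v+w)/2$,
\[
\Pi=(w-v)q_v-(F(w)-F(v))\eta_v=(w-v)\int_v^w(\xi-\xi_0)(\xi^p-\xi_0^p)\,d\xi\ge c|w-v|^{p+3}.
\]
We have $|q_v|\le C(|v|^p|w-v|^2+|w-v|^{p+2})\le C\mu^{-3p}(\eta_v+\Pi)$. By the choice of $\delta$, the expression in braces is at most $-\frac\mu2(\eta_v+\Pi)$. Therefore
\begin{equation}\label{rigid}
\iint\omega(\eta_v+\Pi)\le\eps\mu^{-N}.
\end{equation}

By \eqref{holder}, $\omega=1$ within distance $4r'$ of $\mathbf z_1$, where $r'$ is a sufficiently high power of $\mu$. Let $\chi(y)\in[0,1]$ be a cutoff that vanishes within distance $r'$ of $\partial\Omega'$ and equals $1$ beyond distance $2r'$. The second estimate of Lemma \ref{master}(ii), applied to $\chi\Psi$, gives
\[
-\eps\mu^{-N}\le\iint\chi\omega\,(\phi_s+F(w))\le\iint\chi\omega\big(-\mu+6\delta+|F(w)-F(v)|\big).
\]
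By Young's inequality, $|F(w)-F(v)|\le\mu/4+\mu^{-N}(\eta_v+\Pi)$. Using \eqref{rigid}, we obtain
\[
c(r')^2\le\iint\chi\omega\le\eps\mu^{-N}.
\]
This is false if $n_2$ is large.
\end{proof}

\begin{Proposition}\label{HL}
Under \eqref{boot}, we have $\|H(s_*)-S_{s_*}H(0)\|_{L^\infty(\Omega')}\le CV^\gamma$.
\end{Proposition}

\begin{proof}
Let $\mu=\eps^{1/n_2}$, with $n_2$ large. In the formula for $S_{s_*}H(0)(y)$, only points $y'$ with $\Phi(y-y',s_*)\le4$ matter, and these satisfy $|y-y'|\le Cs_*^{1/(p+1)}$. If $s_*\le\mu$, the result therefore follows from \eqref{holder}. Assume that $s_*>\mu$.

\step{Step 1: Upper bound.}
Take $y,y'$ as above, and let $\xi=(y-y')/s_*$, so that $|\xi|\le C/\mu$. Consider the segment from $(y',0)$ to $(y,s_*)$, translated by $2\mu$ away from $\partial\Omega'$ if the boundary is not empty. By \eqref{moll} and Jensen's inequality, along this segment
\[
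\frac d{ds}\bar H\le\xi\bar w-F(\bar w)+(1+|\xi|)\ell(s)\le\Phi(\xi,1)+(1+|\xi|)\ell(s).
\]
Integration gives
\[
H(y,s_*)\le H(y',0)+\Phi(y-y',s_*)+C\mu^{1/2}+C\eps\mu^{-N}.
\]

\step{Step 2: Lower bound.}
Fix $y_*\in\overline{\Omega'}$ and set
\[
\psi(y,s)=-\Phi(y_*-y,s_*-s)-\mu s-\frac{\mu^2}{s_*-s}.
\]
Then $\psi_s+F(\psi_y)\le-\mu$. The function $H-\psi$ attains its minimum over $\overline{\Omega'}\times[0,s_*)$ at some point $\mathbf z_1=(y_1,s_1)$. Comparison with the point $(y_*,s_*-\mu)$ gives
\begin{equation}\label{min}
H(\mathbf z_1)+\Phi(y_*-y_1,s_*-s_1)+\frac{\mu^2}{s_*-s_1}\le H(y_*,s_*-\mu)+2\mu.
\end{equation}
Thus $s_*-s_1\ge\mu^2/6$ and $|y_*-y_1|\le C$, and $(v,a):=\nabla\psi(\mathbf z_1)$ satisfies $|v|,|a|\le C\mu^{-2}$.

On the disc of radius $\mu^3$ about $\mathbf z_1$, the gradient of $\psi$ is H\"older continuous with exponent $1/p$ and constant $\mu^{-N}$. Let $\delta=\mu^{3p+2}$. There is then a fixed power $r_1\le\mu^3$ of $\mu$ such that $|\nabla\psi-(v,a)|\le\delta/2$ on the disc of radius $r_1$. By minimality, on that disc,
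\begin{equation}\label{affine}
H(\mathbf z)\ge H(\mathbf z_1)+v(y-y_1)+a(s-s_1)-\tfrac\delta2|\mathbf z-\mathbf z_1|.
\end{equation}

We claim that $s_1<2r_1$. Suppose not, and let $r_2=\mu^3\delta r_1/4$. If $\dist(y_1,\partial\Omega')\ge2r_2$, Lemma \ref{touch} with $r=r_2$ contradicts $a+F(v)\le-\mu$. Otherwise, say $\Omega'=(0,\infty)$ and $y_1<2r_2$; the other half-line is symmetric.
\begin{itemize}
\item If $v\ge0$, then $v(y-y_1)\ge-2\mu^{-3}r_2=-\delta r_1/2$ for all $y\ge0$.
\item If $v<0$, then $0\le y_*<y_1$. So $\psi_y$ vanishes at the point $(y_*,s_1)$ of the disc, and $|v|\le\delta/2$.
\end{itemize}
In both cases, \eqref{affine} allows us to apply Lemma \ref{touch} with spatial slope $0$ and $r=r_1$. It gives $a>-\mu$, again a contradiction. This proves the claim.

Since $\Phi$ is nonincreasing in time, \eqref{min} and \eqref{holder} now give
\[
H(y_*,s_*)\ge H(y_1,0)+\Phi(y_*-y_1,s_*)-C\mu^\beta\ge S_{s_*}H(0)(y_*)-C\mu^\beta.\qedhere
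\]
\end{proof}

\section{Algebraic decay: damped and delayed systems}\label{S4}

\subsection{One dyadic step}
We now show that the bounds defining a frame are reproduced on the next time scale.

\begin{Proposition}\label{onestep}
There are $A\ge1+\sup_tE(t)$, $B\ge1$ and $V_*>0$ with the following property. Let $(t_0,K,U,V)$ be a frame with $V\le V_*$, such that $W_R(t_0)\le BAUK$ and $|h(t_0)|\le K$ in every channel. Then, in every channel,
\begin{equation}\label{stepHL}
\|h(t)-S_{(t-t_0)/\kappa}h(t_0)\|_{L^\infty(\Omega)}\le CV^\gamma K\qquad\text{for }t_0\le t\le t_0+T.
\end{equation}
Moreover,
\begin{equation}\label{stepbounds}
\sup_{[t_0,t_0+T]}W_R\le2BAUK,\qquad\int_{t_0}^{t_0+T}\!\!\int u^{p+3}\le CUK^2.
\end{equation}
Finally, with $U'=2^{-1/(p+1)}U$ and $R'=K/U'$,
\begin{equation}\label{next}
E(t_0+T)\le AU'K,\qquad W_{R'}(t_0+T)\le BAU'K.
\end{equation}
\end{Proposition}

\begin{proof}
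We choose $B$ first, then $A$, then $V_*$. By \eqref{heq}, $h_t$ is bounded, so there is a largest $s_*\in(0,1]$ for which \eqref{boot} holds. Proposition \ref{HL} gives $|H(s_*)|\le1+CV^\gamma<2$. Hence $s_*=1$. Since $K\Phi(y,s)=\Phi(Ry,Ts/\kappa)$, the same proposition, applied at each $s\le1$, gives \eqref{stepHL}. The second bound in \eqref{stepbounds} is Lemma \ref{master}(i).

In the rest of the proof, $C$ is independent of $A$ and $B$. Let $\mathcal W=\sup_{[t_0,t_0+T]}W_R/(UK)$. We combine Lemma \ref{moment}, Lemma \ref{master}(i) and the inequality
\[
|\varpi'||w|^{p+2}\le C(\varpi w^2)^{\frac1{p+1}}(w^{p+3})^{\frac p{p+1}},
\]
where $w$ is now centered at $x=0$. This gives
\[
\mathcal W\le BA+CA+C\mathcal W^{\frac1{p+1}}A^{\frac p{p+1}}.
\]
Because $\sigma>1$, Young's inequality lets us fix $B$, independently of $A$, so that $\mathcal W\le2^{(\sigma-1)/(p+1)}BA$. This gives the first bound in \eqref{stepbounds}. As $W_{R'}\le2^{-\sigma/(p+1)}W_R$, it also gives the second bound in \eqref{next}.

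By \eqref{ED} and $\|u\|_{H^d}^2\le C(\|u\|_2^2+D)$,
\[
TE(t_0+T)\le C\int_{t_0}^{t_0+T}E\,dt\le C\int_{t_0}^{t_0+T}\|u\|_2^2dt+CE(t_0).
\]
For $\rho\ge2$, we use Lemma \ref{master}(i) on $|x|\le\rho R$ and the bound on $\mathcal W$ elsewhere:
\[
\frac{E(t_0+T)}{UK}\le C\big(\rho A^{\frac2{p+3}}+\rho^{-\sigma}BA+AV^2\big).
\]
This is at most $A/2$ if we take $\rho$ large, then $A$ large, then $V_*$ small. The first bound in \eqref{next} follows.
\end{proof}

\subsection{Iteration}
Suppose that $(t_0,K,U_0,V_0)$ is a frame with $V_0$ small, and that, with $R_0=K/U_0$,
\begin{equation}\label{start}
U_0K\le1,\qquad W_{R_0}(t_0)\le BAU_0K,\qquad|h(t_0)|\le K/2\ \text{ in every channel}.
\end{equation}
Set
\[
U_n=2^{-n/(p+1)}U_0,\qquad R_n=K/U_n,\qquad T_n=\kappa R_n/U_n^p=2^nT_0,\qquad t_{n+1}=t_n+T_n.
\]
If $E(t_{n-1})\le AU_{n-1}K$, then \eqref{ED} gives $|u|\le C_1(U_nK)^{1/2}$ for $t\ge t_{n-1}$, with a fixed $C_1\ge1$. Also $t_n-\tau\ge t_{n-1}$. For $n\ge1$ we may therefore take
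\[
V_n=\min\{V_0,C_1(U_nK)^{1/2}\}\ge U_n.
\]
Since $U_0K\le1$, we have $\sum_nV_n^\gamma\le CV_0^{\gamma/2}$. If $V_0$ is small, the errors in \eqref{stepHL} add up to less than $K/2$. By induction, $|h(t_n)|\le K$ and Proposition \ref{onestep} applies to every frame $(t_n,K,U_n,V_n)$. The contraction property of $S$ then gives
\begin{equation}\label{sumHL}
\|h(t)-S_{(t-t_n)/\kappa}h(t_n)\|_{L^\infty(\Omega)}\le CK\sum_{i\ge n}V_i^\gamma\qquad\text{for }t\ge t_n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Existence and uniqueness were proved in Proposition \ref{wp}. Fix $V_0$ small as above. By the same proposition, there is $t_0$ such that $|u|\le V_0$ for $t\ge t_0-\tau$. Take $U_0=1/K$. Then $E(t_0)\le A=AU_0K$ and
\[
W_{R_0}(t_0)\le K^{-2\sigma}\int|x|^\sigma e(x,t_0)\,dx.
\]
For large $K$ we thus have a frame satisfying \eqref{start}, and the iteration applies.

From now on the constants may depend on the solution. Since $t_n$ is comparable to $2^n$ for $n\ge1$, estimates \eqref{ED}, \eqref{stepbounds} and \eqref{next} give, for $t\ge1$,
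\begin{equation}\label{decay}
E(t)+\int_{t/2}^t\!\int u^{p+3}\le Ct^{-\frac1{p+1}},\qquad\int|x|^\sigma u^2(x,t)\,dx\le Ct^{\frac{\sigma-1}{p+1}}.
\end{equation}
The first bound gives the decay in $H^{2j+1}$. The bound on $\|u(t)\|_1$ follows from \eqref{decay} and
\begin{equation}\label{L1}
\|f\|_1\le C\|f\|_2^{1-1/\sigma}\big\||x|^{\sigma/2}f\big\|_2^{1/\sigma}.
\end{equation}
The interval $0\le t\le1$ is covered by Proposition \ref{wp} and Lemma \ref{moment}.
\end{proof}

\section{Asymptotic profile and optimality}\label{S5}

\subsection{Convergence to an N-wave}

\begin{proof}[Proof of Theorem \ref{T2}]
It is enough to consider large $t$. We split the proof into three steps.

\step{Step 1: Convergence of the primitives.}
The right-hand side of \eqref{sumHL} is $O(t_n^{-\gamma})$. Since $S$ preserves infima, $\inf_\Omega h(t)$ converges to a limit $I_\Omega$, with error $O(t^{-\gamma})$.

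Let $h_\infty(x)=M$ for $x>0$ in case (A), and $h_\infty(x)=0$ in all other situations. By \eqref{decay} and the Cauchy--Schwarz inequality,
\begin{equation}\label{tail}
|h(x,t)-h_\infty(x)|\le C\big(t^{\frac1{p+1}}/|x|\big)^{\frac{\sigma-1}2}.
\end{equation}
In particular, $I_\Omega\le h_\infty$. In case (A), set $P=-I_\R$ and $Q=P+M$. In case (B), set $P=-I_{(-\infty,-x_0)}$ and $Q=-I_{(x_0,\infty)}$. Then $P,Q\ge0$. Write $\NW=\NW_{P,Q}$. In each channel, the locally Lipschitz function
\[
\mathfrak h(x,t)=\min\{h_\infty(x),I_\Omega+\Phi(x,t)\}
\]
satisfies $\mathfrak h_x=\NW$ and $\mathfrak h_t=-F(\NW)$ almost everywhere.

Choose $n$ with $t_n$ comparable to $t^{1/2}$. Put $f=h(t_n)$, $\theta=(t-t_n)/\kappa$ and $\rho=t^{3/(4p+4)}$. We have $|\inf f-I_\Omega|\le Ct^{-\gamma}$. By \eqref{tail}, $|f-h_\infty|\le Ct^{-\gamma}$ for $|x|\ge\rho$. Hence some $x_*\in\overline\Omega$ with $|x_*|\le\rho$ satisfies $f(x_*)\le I_\Omega+Ct^{-\gamma}$.

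Use the competitors $x_*$ and, if $|x|\ge\rho$, $x$ in the formula for $S_\theta f(x)$. Since $\Phi(2\rho,\theta)\le Ct^{-\gamma}$, we get
\[
S_\theta f(x)\le\min\{h_\infty(x),I_\Omega+\Phi(|x|+\rho,\theta)\}+Ct^{-\gamma}.
\]
Any competitor $x'$ either has the sign of $x$ and satisfies $|x'|\ge\rho$, or satisfies $|x-x'|\ge(|x|-\rho)_+$. Thus
\[
S_\theta f(x)\ge\min\{h_\infty(x),I_\Omega+\Phi((|x|-\rho)_+,\theta)\}-Ct^{-\gamma}.
\]
Since $|\mathfrak h_x|\le Ct^{-1/(p+1)}$ and $|\mathfrak h_t|\le C/t$, we conclude from \eqref{sumHL} that
\begin{equation}\label{hconv}
\|h(t)-\mathfrak h(t/\kappa)\|_{L^\infty(\Omega)}\le Ct^{-\gamma}.
\end{equation}

\step{Step 2: Strong convergence in space-time.}
Let $R=(t/\kappa)^{1/(p+1)}$. For $\frac12\le s\le1$, set
\[
w(y,s)=R\,u(Ry,ts),\qquad H(y,s)=h(Ry,ts).
\]
The functions $\NW$ and $\mathfrak h$ are self-similar, so \eqref{hconv} reads $|H-\mathfrak h|\le Ct^{-\gamma}$. By \eqref{decay},
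\begin{equation}\label{wb}
\iint w^{p+3}dy\,ds+\sup_s\int(1+|y|^\sigma)w^2dy\le C.
\end{equation}
Let $\mu$ be a small negative power of $t$, and let $\varphi\in C_c^\infty(\{\mu<|y|<2/\mu\}\times(\frac12,1))$. Test the two identities \eqref{heq} against $\varphi$, and move all derivatives and $\M$ onto $\varphi$. The higher-order terms carry a factor at most $R^{p+1-2m}$, and $\M-1$ contributes a factor $t^{-1}$. By \eqref{Gamma}, the term $\Gamma$ carries a factor $R^{p+1-\nu}$. Consequently,
\[
\Big|\iint\varphi\,(w-\NW)\Big|+\Big|\iint\varphi\,(F(w)-F(\NW))\Big|\le C\mu^{-N}t^{-\gamma}\|\varphi\|_{C^{2j}}.
\]

Choose such a test function $\chi$, with values in $[0,1]$ and $\|\chi\|_{C^{2j}}\le\mu^{-N}$, that vanishes near the shocks of $\NW$. We can arrange that $\chi=1$ on $\{|y|\le1/\mu\}\times[\frac12,1]$ outside a set of measure $C\mu$. Away from the shocks, $F'(\NW)$ equals $y/s$ or $0$. So $\chi F'(\NW)$ is also a test function, and
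\[
c\iint\chi|w-\NW|^{p+1}\le\iint\chi\big(F(w)-F(\NW)-F'(\NW)(w-\NW)\big)\le C\mu^{-N}t^{-\gamma}.
\]
By \eqref{wb}, the set $\{\chi\ne1\}$ contributes at most $C\mu^{1/2}$ to $\iint(w-\NW)^2$. H\"older's inequality and a suitable choice of $\mu$ give
\begin{equation}\label{st}
\int_{1/2}^1\|w(s)-\NW(s)\|_2^2\,ds\le Ct^{-\gamma}.
\end{equation}

\step{Step 3: Convergence at each time.}
Let $\mu$ again be a small negative power of $t$. Since $\mathcal E$ is nonincreasing, $\mathcal E(t)$ is at most its mean over $[(1-\mu)t,t]$. We have $2e=\kappa\M u^2+2e'$, and $\int_{t/2}^t\int|e'|\le C/R$ by \eqref{ED} and \eqref{decay}. Hence \eqref{st} gives
\[
\frac{2R}\kappa\mathcal E(t)\le\|\NW(1)\|_2^2+C\mu+C\mu^{-1}t^{-\gamma}.
\]
On the other hand, $2e\ge u^2$ everywhere, and $2e\ge(1-\mu)\kappa\M u^2$ for $|x|\ge\mu R$. We keep the notation $\M$ for the rescaled average. At $s=1$ we obtain
\[
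\int_{|y|\ge\mu}\M w^2+\frac1\kappa\int_{|y|<\mu}w^2\le\|\NW(1)\|_2^2+C\mu+C\mu^{-1}t^{-\gamma}.
\]
The function $\NW(1)$ has compact support and bounded variation, and $\M w=H_y$. By \eqref{hconv},
\[
\int_{|y|\ge\mu}\NW(1)\,\M w=\|\NW(1)\|_2^2+O(\mu+t^{-\gamma}).
\]
Expanding $\M[(w-\NW(1))^2]$ and using $f\le\kappa\M f$, we find
\[
\|w(1)-\NW(1)\|_2^2\le C\mu+C\mu^{-1}t^{-\gamma}.
\]
Choosing $\mu$ and undoing the scaling proves the $L^2$ estimate. The $L^1$ estimate follows from \eqref{L1} and \eqref{wb}.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Given $P_0,Q_0\ge0$, choose $\varphi\in C_c^\infty(\R\setminus\{0\})$ with
\[
x\varphi(x)\ge0,\qquad\int_{-\infty}^0\varphi=-P_0,\qquad\int_0^\infty\varphi=Q_0.
\]
Take $u_0(x,t)=\theta\varphi(\theta x)$ with $\theta>0$ small. Then $\|u_0\|_{H^d}^2\le C_\varphi\theta$, so the constants of Sections \ref{S2}--\ref{S4} that enter \eqref{sumHL} can be taken independent of $\theta$. We also have
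\[
E(0)+W_{1/\theta}(0)\le C_\varphi\theta,\qquad|h(0)|\le\|\varphi\|_1,\qquad\sup_t\|u(t)\|_\infty\le C_\varphi\theta^{1/2}.
\]
Fix $K$ large in terms of $\varphi$. For small $\theta$, the quadruple $(0,K,K\theta,C_\varphi\theta^{1/2})$ is a frame satisfying \eqref{start}. The infimum of $h(0)$ is $-P_0$ on $\R$ and on $(-\infty,-x_0)$, and it is $-Q_0$ on $(x_0,\infty)$. In case (A), $M=Q_0-P_0$. Estimate \eqref{sumHL} with $n=0$ gives
\[
|P-P_0|+|Q-Q_0|\le C_\varphi\theta^\gamma.
\]
This proves the density. The choice $P_0=Q_0>0$ proves the last assertion.

(ii) Such a solution would satisfy $\mathcal E(t)\le Ct^{-1/(p+1)}$. It would also satisfy
\[
\int_{|x|\le Ct^{1/(p+1)}}u^2dx\ge ct^{-1/(p+1)}\qquad\text{for large }t.
\]
By \eqref{local}, $-\mathcal E'(t)\ge ct^{-(\nu+1)/(p+1)}$. Integrating over $[t,2t]$ gives $t^{1-\nu/(p+1)}\le C$, which is false for large $t$.
\end{proof}

\section{Concluding remarks}\label{S6}

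\subsection{Linear versus nonlinear decay}
Let $m=j$, $\lambda=0$ and $\lambda_0=\jx^{-\nu}$, with $p+1<\nu<2m$. Let $v$ solve the linearized equation with $v(0)\in C_c^\infty(\R)$. Fix $n\ge1$, and set $\varsigma=(x_1^2+x^2)^{1/2}$ and $\omega=\varsigma^n$. For large $x_1$, formula \eqref{weight} and interpolation on intervals of length comparable to $\varsigma$ give
\[
\frac d{dt}\int\omega v^2\le\int\big(C_n\varsigma^{-2m}-2\jx^{-\nu}\big)\omega v^2\le0.
\]
By H\"older's inequality,
\[
\frac d{dt}\|v\|_2^2\le-2\int\jx^{-\nu}v^2\le-c\|v\|_2^{2+2\nu/n}.
\]
Hence $\|v(t)\|_2^2=O(t^{-n/\nu})$ for every $n$. For the same damping, Theorem \ref{T3}(i) gives $C_c^\infty$ data, arbitrarily small in $H^{2j+1}$, whose nonlinear solutions decay exactly like $t^{-1/(2p+2)}$. Convection carries these waves away from the damping before they are absorbed.

\subsection{Cases not covered}
The restrictions in \eqref{range} enter at two places. The convexity of $F$, which fails for even $p$, gives the sign in Lemma \ref{master}(i) and the Hopf--Lax formula. The inequality $p<2m-1$ gives the small factor in \eqref{Z}. We make no claim for even $p$, for $p\ge2m-1$, or for the borderline range $\nu=p+1$. We also do not obtain the decay $t^{-1/(p+1)}$ in $L^\infty$ that the profile suggests.

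\end{document}
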